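\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm,mathrsfs}
\usepackage[left=2cm,right=2cm,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\G}{\mathscr{G}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}

\title{Random convergence rates of Gibbs measures with degenerate minimum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $X_t$ have density proportional to $e^{-f(x)/t}$, where $f:\R^d\to[0,\infty)$ vanishes at $0$, is bounded away from zero outside every neighbourhood of $0$, and near $0$ is $\mathcal{C}^{2p}$ and at least $c|x|^{2p}$. Under further assumptions, Bras showed that the coordinates of $X_t$ in a suitable basis decay like deterministic powers of $t$. Without them the exponents may be random. We find all their possible limit laws as $t\to0$, the dimension being unrestricted. For $p\ge2$, the joint limit laws of the exponents of $k$ coordinates are exactly the finite mixtures of simplex splines with rational knots whose marginals each lie in $[\frac1{2p},\frac12-\frac1{2p}]$ or in $[\frac1p,\frac12]$. For $p\geq3$, the limit law of $\log|X_t|/\log t$ can be any such mixture on $[\frac1{2p},\frac16]$, but its part on $(\frac16,\frac14]$ must be an atom at $\frac14$ or have density proportional to an integer power of $\frac14-a$. We determine which of these two parts can coexist. All the laws are attained by polynomials of degree at most $2p$. As a consequence, the coercivity assumption in Bras's theorem cannot be relaxed to integrability, even for polynomials of degree $8$.
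\end{abstract}

\section{Introduction}

The Gibbs measure $\pi_t$ of a function $f:\R^d\to\R$ has density proportional to $e^{-f(x)/t}$. It is the equilibrium of the Langevin diffusion at temperature $t$, and it is the law that simulated annealing tries to follow. Suppose that $f$ has its only global minimum at the origin, with $f(0)=0$, and let $X_t\sim\pi_t$. Under mild conditions $X_t$ tends to $0$ with $t$ \cite{Hwa80}. The speed of this convergence tells how cold such an algorithm must be run to reach a given accuracy.

\medskip

If the Hessian at $0$ is positive definite, the speed is $t^{1/2}$. In the degenerate case, Athreya and Hwang \cite{AH10} assume that
\begin{equation}
\label{eq:AH}
\frac1t f(t^{\alpha_1}x_1,\ldots,t^{\alpha_d}x_d)\underset{t\to0}{\longrightarrow}g(x),
\end{equation}
together with a domination condition, and deduce that $(t^{-\alpha_i}(X_t)_i)_i$ converges to the law with density proportional to $e^{-g}$. Bras \cite{Bra22} gave an algorithm that computes a basis, exponents $\alpha_i\in\{\frac12,\frac14,\ldots,\frac1{2p}\}$ and a polynomial $g$ from the derivatives of $f$ at a minimum of order $2p$. He proved the limit theorem when $g$ is coercive, with one more assumption from order $10$ on. He also treated simple non-coercive cases, and suggested that the algorithm could be the beginning of a general procedure.

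For analytic $f$, resolution of singularities gives the equivalent $Ct^\lambda\log^m(1/t)$ of the normalizing constant, see \cite{Var76,Wat09}. Larsson \cite{Lar26} used it recently to describe the limit measures on the zero set of $f$, and Wang and Zhu \cite{WZ26} showed how $(\lambda,m)$ governs the well selected by annealing. Boucksom and Jonsson \cite{BJ17} proved that degenerating volume forms on complex manifolds, read in logarithmic coordinates, converge to a Lebesgue-type measure on a simplicial complex; see also Chambert-Loir and Tschinkel \cite{CLT10}, who work over local fields. The same mechanism shows that the \emph{exponents}
$$\frac{\log|(X_t)_i|}{\log t}\qquad\text{and}\qquad\frac{\log|X_t|}{\log t}$$
converge in law. The limits need not be constant. They are finite mixtures of affine images of uniform laws on simplices, with rational vertices, and we call them rational spline laws. These arguments start from a given resolution, and do not say which limits occur.

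\medskip

Our aim is to list the limits that occur at a minimum of given order, in unrestricted dimension. This says exactly what can remain of the rates of \cite{Bra22}, on the logarithmic scale, once the additional assumptions are dropped. We say that the growth order is at most $2p$ if $f\ge c|x|^{2p}$ near $0$. The answer is as follows.
\begin{itemize}
\item At growth order $4$, every exponent is $\frac12$ or $\frac14$.
\item At growth order $6$, the coordinates are already unconstrained within a cube. Every rational spline law on $[\frac16,\frac13]^k$, for instance the uniform law, is the joint limit of the exponents of $k$ coordinates. The norm, however, is rigid. Its exponent is $\frac12$, $\frac14$ or $\frac16$, or has density $12m(3-12a)^{m-1}$ on $[\frac16,\frac14]$ for an integer $m\ge1$.
\item At growth order $2p\ge8$, every rational spline law on $[\frac1{2p},\frac16]$ occurs for the norm. The rigidity above $\frac16$ persists at all orders, and mass above $\frac16$ restricts the shape of the law below $\frac16$.
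\end{itemize}
Theorems \ref{thm:coordinates} and \ref{thm:norm} give necessary and sufficient conditions. To our knowledge, neither the restrictions nor the realization results were known. In particular, no extension of the algorithm of \cite{Bra22} can return deterministic rates for all minima of growth order $6$. We also obtain a polynomial of degree $8$ for which that algorithm returns $\alpha_i=\frac14$ and a function $g$ with $e^{-g}$ integrable, although $|X_t|=t^{1/8+o(1)}$ with probability as close to one as we wish. All our examples are sums of squares, so none of this is caused by the non-negative polynomials that are not sums of squares discussed in \cite{Bra22}.

The restrictions come from the non-negativity of $f$, which controls its quintic part by its quartic part. For the examples, we put a prescribed singularity in the angular variables of a polynomial with null Hessian, and add variables until several scales carry comparable masses. Two classical ideas enter the construction. One is the reduction of a polynomial system to a quadratic one by adding a variable for each monomial. The other is Varchenko's observation \cite{Var76} that a small perturbation of a real phase can increase the order of magnitude of the associated integrals.

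\medskip

Section \ref{sec:notations} fixes the notations. In Section \ref{sec:convergence} we prove that the exponents converge, pose the problem and state the results. Section \ref{sec:constraints} establishes the restrictions, and Section \ref{sec:construction} describes the construction. They are combined in Section \ref{sec:proofs} to prove the two theorems. In Section \ref{sec:quartic} we show that polynomials of degree $4$ already produce all the laws. The appendix contains a lemma on monomial integrals.

\section{Definitions and notations}
\label{sec:notations}

We write $|\cdot|$ for the Euclidean norm. We take $t\in(0,1/e]$, put $L:=\log(1/t)$, and let $t\to0$ in all limits. The letters $c$ and $C$ stand for positive constants that may change from line to line, and $A\asymp B$ means $cB\le A\le CB$. We abbreviate ``with probability tending to one'' to w.h.p. For vectors we use the notations $y^N:=\prod_iy_i^{N_i}$ and $y^{N-1}:=\prod_iy_i^{N_i-1}$. The \emph{exponent} of a non-zero number or vector $x$ is
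$$\ell_t(x):=\frac{\log|x|}{\log t},\qquad\text{so that }|x|=t^{\ell_t(x)}.$$

\begin{definition}
A \emph{potential} is a Borel function $f:\R^d\to[0,\infty)$ such that $f(0)=0$, $e^{-f}\in L^1(\R^d)$ and $\inf_{|x|>\delta}f>0$ for every $\delta>0$. For an integer $p\ge2$, we denote by $\G_p(\R^d)$ the set of potentials that, in a neighbourhood of $0$, are $\mathcal{C}^{2p}$ and satisfy $f(x)\ge c|x|^{2p}$ for some $c>0$.
\end{definition}

For a potential $f$ we put $Z_f(t):=\int e^{-f/t}$, and $X_t$ is a random vector with density $e^{-f/t}/Z_f(t)$. For every $\delta>0$,
\begin{equation}
\label{eq:far}
\int_{|x|>\delta}e^{-f(x)/t}dx=O(e^{-c/t}).
\end{equation}

\begin{definition}
Let $m\ge0$ and let $D=(D_0,\ldots,D_m)$ be uniform on $\Delta_m:=\{s\in[0,1]^{m+1}:\ \sum_is_i=1\}$. The \emph{simplex spline} $S(a_0,\ldots,a_m)$ with knots $a_0,\ldots,a_m\in\R^k$ is the law of $\sum_iD_ia_i$. Knots may be repeated. A \emph{rational spline law} is a finite convex combination, with real weights, of simplex splines with knots in $\Q^k$.
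\end{definition}

\noindent\textbf{Remarks:}
\begin{enumerate}
\item The support of $S(a_0,\ldots,a_m)$ is the convex hull of the knots. For $k=1$ this law has no atom unless all the knots are equal; its density is then a B-spline of Curry and Schoenberg \cite{CS66}.
\item Rational spline laws include the laws with finitely many atoms, all rational, and no other mass. They also include the uniform laws on rational polytopes. They are weakly dense in the set of probability measures on a box with rational vertices.
\item Since $\sum_is_i=1$, the uniform law on $\Delta_m$ is the average of the $m+1$ laws with densities proportional to $s_i$. The $i$-th of them is obtained from the uniform law on $\Delta_{m+1}$ by adding the last coordinate to the $i$-th. Hence
\begin{equation}
\label{eq:elevation}
S(a_0,\ldots,a_m)=\frac1{m+1}\sum_{i=0}^mS(a_0,\ldots,a_m,a_i),
\end{equation}
and all the terms of a rational spline law can be given the same number of knots.
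\end{enumerate}

One family plays a special role. For $m\ge0$ we put
$$\beta_m:=S\big(\tfrac14,\tfrac16,\ldots,\tfrac16\big),$$
where the knot $\frac16$ appears $m$ times. Thus $\beta_m([a,\frac14])=(3-12a)^m$ for $a\in(\frac16,\frac14)$. In particular $\beta_0=\delta_{1/4}$, and $\beta_1$ is uniform on $[\frac16,\frac14]$.

We shall use two classical theorems. The first is due to Hironaka \cite{Hir64}; see \cite[Chapter 2]{Wat09} for this form. For the second, see \cite{GM69}.

\begin{theorem}[Resolution of singularities]
\label{thm:hironaka}
Let finitely many non-zero polynomials on $\R^d$ be given. There exist a real analytic manifold $\mathcal U$ of dimension $d$ and a proper analytic map $\Pi$ from $\mathcal U$ onto a neighbourhood of $0$, which is a diffeomorphism outside closed null sets, with the following property. Every point of $\mathcal U$ is the centre of a chart in which the Jacobian of $\Pi$, and the composition of each given polynomial with $\Pi$, is a monomial times a non-vanishing analytic function.
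\end{theorem}

\begin{theorem}[Splitting lemma]
\label{thm:splitting}
Let $f$ be smooth and non-negative near $0\in\R^d$ with $f(0)=0$, and let $n:=\dim\ker\nabla^2f(0)$. There exist a smooth local diffeomorphism $\Phi$ fixing $0$ and a smooth function $h$ with $\nabla^2h(0)=0$ such that
$$f(\Phi(u,v))=|u|^2+h(v),\qquad (u,v)\in\R^{d-n}\times\R^n\text{ near }0.$$
\end{theorem}

\section{Convergence of the exponents}
\label{sec:convergence}

\subsection{Properties of Gibbs measures}

\begin{lemma}
\label{lem:comparison}
Let $f$ and $\tilde f$ be potentials with $Z_f(t)\sim Ct^\lambda L^m$. If $|\tilde f-f|\le\delta f$ near $0$ for some $\delta\in(0,1)$, then
$$\limsup_{t\to0}\frac1{Z_f(t)}\int\big|e^{-f/t}-e^{-\tilde f/t}\big|\le(1-\delta)^{-\lambda}-(1+\delta)^{-\lambda}.$$
In particular, if $\tilde f/f\to1$ at $0$, then $Z_{\tilde f}\sim Z_f$ and the total variation distance between the two Gibbs measures tends to $0$.
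\end{lemma}

\begin{proof}
Near $0$ both functions lie between $e^{-(1+\delta)f/t}$ and $e^{-(1-\delta)f/t}$. By \eqref{eq:far}, the integral is at most $Z_f(\frac t{1-\delta})-Z_f(\frac t{1+\delta})+O(e^{-c/t})$.
\end{proof}

The next proposition is a real version of \cite[Theorem A]{BJ17} and is not new in substance. We prove it because we need this precise form.

\begin{proposition}
\label{prop:limit}
Let $f\in\G_p(\R^d)$ and let $\varphi_1,\ldots,\varphi_k$ be non-zero polynomials.
\begin{enumerate}
\item There exist $C,\lambda>0$ and an integer $m\ge0$ such that $Z_f(t)\sim Ct^\lambda L^m$.
\item The vector $(\ell_t(\varphi_l(X_t)))_{1\le l\le k}$ converges in law to a finite convex combination of simplex splines, each with $m+1$ knots in $\Q^k$.
\item If $k=1$ and the limit has an atom at $a$, then $\liminf\Prob(K^{-1}\le t^{-a}|\varphi_1(X_t)|\le K)>0$ for some $K>1$.
\end{enumerate}
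\end{proposition}

\begin{proof}
The Taylor polynomial of $f$ of degree $2p$ is $f+o(|x|^{2p})=(1+o(1))f$. By Lemma \ref{lem:comparison}, it is enough to treat the case where $f$ is a polynomial near $0$.

Apply Theorem \ref{thm:hironaka} to this polynomial and to the $\varphi_l$. Cover the compact set $\Pi^{-1}(0)$ by finitely many cubical charts centred on it. Take a subordinate continuous partition of unity near $\Pi^{-1}(0)$, each member being positive at the centre of its chart, and split the charts into orthants. Up to a mass $O(e^{-c/t})$, the measure $e^{-f/t}dx$ is the image by $\Pi$ of a finite sum of measures
$$b(y)\,e^{-u(y)y^N/t}\,y^{\nu-1}dy\qquad\text{on }(0,R]^d,\qquad\text{where }|\varphi_l\circ\Pi|=u_l(y)\,y^{M_l}.$$
Here $N\neq0$, $M_l$ and $\nu-1$ have non-negative integer entries. The functions $u,u_l>0$ and $b\ge0$ are continuous on $[0,R]^d$, and $b(0)>0$.

Consider one term. Let $\lambda':=\min_i\nu_i/N_i$, and number the coordinates so that the minimum is attained exactly for $i=0,\ldots,m'$. Put $a_i:=(M_{l,i}/N_i)_{l\le k}\in\Q^k$. Along the points $y_t(s,w,y')$ of Lemma \ref{lem:monomial} in the appendix, the vector $(\ell_t(\varphi_l\circ\Pi))_l$ tends to $\sum_{i\le m'}s_ia_i$. By that lemma, the image of the term by this vector, divided by $t^{\lambda'}L^{m'}$, converges weakly to a positive multiple of $S(a_0,\ldots,a_{m'})$. The dominant terms are those with the least $\lambda'$ and, among them, the largest $m'$. This proves the first two points.

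An atom at $a$ comes from a dominant term with $M_{1,i}=aN_i$ for all $i\le m$. Along $y_t(s,w,y')$ we then have
$$t^{-a}|\varphi_1\circ\Pi|\longrightarrow u_1(0,y')\,w^a\prod_{i>m}y_i^{M_{1,i}-aN_i}\in(0,\infty).$$
Lemma \ref{lem:monomial} shows that, under this term normalized, $t^{-a}|\varphi_1\circ\Pi|$ has a limit law on $(0,\infty)$. The third point follows.
\end{proof}

With $\varphi_1(x)=|x|^2$, the proposition applies to $\ell_t(X_t)$. Also, $\Prob(f(X_t)>tL)\le e^{-L/2}Z_f(2t)/Z_f(t)\to0$, so that
\begin{equation}
\label{eq:energy}
f(X_t)\le tL\quad\text{and}\quad|X_t|\le C(tL)^{1/(2p)}\qquad\text{w.h.p.}
\end{equation}

\subsection{Statement of the problem}

In \cite{Bra22}, a minimum is called \emph{strict polynomial of order $2p$} if $p$ is the least integer for which the Taylor polynomial of degree $2p$ is positive on a punctured neighbourhood of $0$. An algorithm then produces an orthogonal matrix $B$, exponents $\alpha_i\in\{\frac12,\frac14,\ldots,\frac1{2p}\}$ and a polynomial $g$.

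\begin{theorem}[Bras]
\label{thm:bras}
Let $f$ be a coercive $\mathcal C^{2p}$ potential with a strict polynomial minimum of order $2p$ at $0$. Assume that $g$ is coercive and, if $p\ge5$, that the even cross derivatives specified in \cite{Bra22} vanish. Then \eqref{eq:AH} holds for $f\circ B$, uniformly on compact sets, and $(t^{-\alpha_i}(B^{-1}X_t)_i)_i$ converges to the law with density proportional to $e^{-g}$.
\end{theorem}

Here $g$ is coercive and quasi-homogeneous, hence positive on the unit sphere. The uniform convergence then gives $f\ge c|x|^{2p}$ near $0$. So for $p\ge2$ the theorem concerns a subclass of $\G_p(\R^d)$, on which the exponents converge to constants.

We ask which limit laws the exponents can have on the whole of $\bigcup_d\G_p(\R^d)$. A limit that is not a Dirac mass is an obstruction to every choice of normalization. Indeed, if $|X_t|/r(t)$ has a limit law on $(0,\infty)$ for a deterministic $r(t)>0$, then $\ell_t(X_t)-\ell_t(r(t))\to0$ in probability, and the limit of $\ell_t(X_t)$ is constant.

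\subsection{Main results: the possible laws of the exponents}

For $p\ge2$ we define
$$I_1:=\Big[\frac1{2p},\,\frac12-\frac1{2p}\Big],\qquad I_2:=\Big[\frac1p,\,\frac12\Big].$$

\begin{theorem}[Exponents of the coordinates]
\label{thm:coordinates}
Let $p\ge2$, $k\ge1$ and let $\mu$ be a probability measure on $\R^k$. The following are equivalent.
\begin{enumerate}
\item There exist $d\ge k$ and $f\in\G_p(\R^d)$ such that $\big(\ell_t((X_t)_1),\ldots,\ell_t((X_t)_k)\big)$ converges in law to $\mu$.
\item $\mu$ is a rational spline law supported in $I_{\iota_1}\times\cdots\times I_{\iota_k}$ for some $\iota_1,\ldots,\iota_k\in\{1,2\}$.
\end{enumerate}
In this case $f$ can be chosen to be a sum of squares of polynomials, of degree at most $2p$.
\end{theorem}

\begin{theorem}[Exponent of the norm]
\label{thm:norm}
Let $p\ge3$ and let $\mu$ be a probability measure on $\R$. There exist $d\ge1$ and $f\in\G_p(\R^d)$ such that $\ell_t(X_t)$ converges in law to $\mu$ if and only if one of the following holds.
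\begin{enumerate}
\item $\mu=\delta_{1/2}$.
\item $\mu$ is a rational spline law supported in $[\frac1{2p},\frac16]$.
\item For some integers $m,J\ge0$ and positive weights $\kappa_0,\ldots,\kappa_J$,
$$\mu=\kappa_0\,\beta_m+\sum_{j=1}^J\kappa_j\,S(a^j_0,\ldots,a^j_m),$$
where $a_i^j\in\Q\cap[\frac1{2p},\frac16]$, and $\min_ia^j_i<\frac16$ for every $j$.
\end{enumerate}
In each case $f$ can be chosen to be a sum of squares of polynomials, of degree at most $2p$.
\end{theorem}

\noindent\textbf{Remarks:}
\begin{enumerate}
\item For $p=2$ we have $I_1=\{\frac14\}$ and $I_2=\{\frac12\}$. For $p=3$ we have $I_1=[\frac16,\frac13]$ and $I_2=[\frac13,\frac12]$. So growth order $6$ is the first at which exponents can be random.
\item For $p=3$, the laws in Theorem \ref{thm:norm} are $\delta_{1/2}$, $\delta_{1/6}$ and the $\beta_m$. So growth order $8$ is the first at which the laws for the norm are dense among the probability measures on an interval.
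\item In case 3 the integer $m$ is the same in all the terms. For example, an atom at $\frac14$ forces $\mu$ to be purely atomic. Moreover an atom at $\frac16$ never coexists with mass above $\frac16$. Thus $\frac12\delta_{1/4}+\frac12\delta_{1/7}$ occurs, whereas $\frac12\delta_{1/4}+\frac12\delta_{1/6}$ occurs for no $p$.
\item The dimension of our examples depends on $\mu$. We do not classify the laws that occur in a fixed dimension.
\end{enumerate}

The conclusion of Theorem \ref{thm:bras} makes sense as soon as $e^{-g}$ is integrable. Case 3 shows that this weaker assumption is not enough.

\begin{corollary}
\label{cor:integrable}
For every $\kappa\in(0,1)$ there exist $d$ and a coercive polynomial $f\in\G_4(\R^d)$ of degree $8$ with the following properties. The algorithm of \cite{Bra22} returns $\alpha_1=\cdots=\alpha_d=\frac14$ and a polynomial $g$ with $e^{-g}\in L^1(\R^d)$. However, $\ell_t(X_t)$ converges in law to $\kappa\delta_{1/4}+(1-\kappa)\delta_{1/8}$, so that $t^{-1/4}X_t$ is not tight.
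\end{corollary}

Finally, the growth order cannot be replaced by the strict polynomial order in our restrictions.

\begin{corollary}
\label{cor:quartic}
Every law in Theorems \ref{thm:coordinates} and \ref{thm:norm}, for any $p$, is attained in some dimension by a coercive polynomial potential of degree at most $4$. Its minimum is strict polynomial of order at most $4$.
\end{corollary}

\section{Constraints on the exponents}
\label{sec:constraints}

\subsection{Reduction to a null Hessian}
\label{sec:reduction}

Let $f\in\G_p(\R^d)$. By Lemma \ref{lem:comparison} we may replace $f$ near $0$ by its Taylor polynomial, and then apply Theorem \ref{thm:splitting}. The differential of $\Phi$ at $0$ maps $\{0\}\times\R^n$ onto $\ker\nabla^2f(0)$. We have $h(v)\ge c|v|^{2p}$ near $0$. Since $h\ge0$ has a null Hessian, its cubic terms vanish too. We redefine $h$ as $|v|^2$ outside a small ball, so that $h\in\G_p(\R^n)$ if $n\ge1$.

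Let $U_t$ and $V_t$ be independent, with densities proportional to $e^{-|u|^2/t}$ and $e^{-h(v)/t}$. The Jacobian of $\Phi$ is continuous and non-zero at $0$, and all the measures concentrate at $0$. Hence the total variation distance between $X_t$ and $\Phi(U_t,V_t)$ tends to $0$, however $\Phi$ is extended.

\subsection{Range of the exponent of a coordinate}

\begin{proposition}
\label{prop:range}
Let $f\in\G_p(\R^d)$ with $p\ge2$, and let $\varphi$ be a non-zero linear form. The limit law of $\ell_t(\varphi(X_t))$ is supported in $I_2$ if $\varphi$ vanishes on $\ker\nabla^2f(0)$, and in $I_1$ otherwise.
\end{proposition}

\begin{proof}
Put $\psi:=\varphi\circ\Phi$ and $\rho:=C(tL)^{1/(2p)}$ with $C\ge1$ large. By \eqref{eq:energy}, $|U_t|\le\sqrt{tL}\le\rho$ and $|V_t|\le\rho$ w.h.p.

Suppose that $\varphi$ vanishes on the kernel. Then $|\psi(u,v)|\le C(|u|+|v|^2)$ near $0$, so the exponent is at least $\frac1p$ in the limit. Some partial derivative, say $\partial_{u_1}\psi(0)$, is non-zero. Near $0$, when the other variables are fixed, the set of $u_1$ with $|\psi|\le x$ has length at most $Cx$. Hence $\Prob(|\psi(U_t,V_t)|\le x)\le Cx/\sqrt t+o(1)$, and the exponent is at most $\frac12$.

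Suppose now that $\varphi$ does not vanish on the kernel, say $\partial_{v_1}\psi(0)\ne0$. The lower bound $\frac1{2p}$ follows from \eqref{eq:energy}. Put $\sigma:=\sqrt t/\rho$, which is at most $\rho$ because $p\ge2$. We have $h\ge0$ and $|\nabla^2h(v)|\le C|v|^2$ near $0$. So, for $|v|\le\rho$ and $|w|\le\sigma$,
$$h(v+w)\le h(v+w)+h(v-w)\le2h(v)+C\rho^2\sigma^2=2h(v)+Ct.$$
Averaging over $w$ along the first axis, we get
$$e^{-h(v)/t}\le\frac C\sigma\int_\R e^{-h(s,v_2,\ldots,v_n)/(2t)}ds,\qquad|v|\le\rho.$$
We integrate this over the set of $v_1$ with $|v|\le\rho$ and $|\psi|\le x$, which has length at most $Cx$, and then over the other variables. This gives
$$\Prob\big(|\psi(U_t,V_t)|\le x,\ |U_t|\le\rho,\ |V_t|\le\rho\big)\le\frac{Cx}\sigma\,\frac{Z_h(2t)}{Z_h(t)}\le\frac{Cx}{\sigma}.$$
Since $\ell_t(\sigma)\to\frac12-\frac1{2p}$, the upper bound follows.
\end{proof}

\subsection{Rigidity of the norm above the exponent $1/6$}

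\begin{proposition}
\label{prop:rigidity}
Let $h\in\G_p(\R^n)$ with $p\ge3$ and $\nabla^2h(0)=0$. Let $V_t$ follow its Gibbs measure, write $Z_h(t)\sim Ct^\lambda L^m$, and let $\mu$ be the limit law of $\ell_t(V_t)$. Then $\mu$ is supported in $[\frac1{2p},\frac14]$. If $\mu((\frac16,\frac14])>0$, then $\lambda=n/4$ and the restriction of $\mu$ to the closed interval $[\frac16,\frac14]$ is a multiple of $\beta_m$.
\end{proposition}

\begin{proof}
\textbf{Step 1: comparison with the quartic part.} Write $h=Q+Q_5+O(|v|^6)$, where $Q\ge0$ and $Q_5$ are homogeneous of degrees $4$ and $5$. Since $h\ge0$, there is $x_0>0$ such that
$$Q(v)+xQ_5(v)+Cx^2\ge0\qquad\text{for }|v|=1,\ |x|\le x_0.$$
If $Q(v)>0$, the choice $x=\pm c\sqrt{Q(v)}$ gives $|Q_5(v)|\le C\sqrt{Q(v)}$. If $Q(v)=0$, letting $x\to0$ from both sides gives $Q_5(v)=0$. By homogeneity $|Q_5(v)|\le C|v|^3\sqrt{Q(v)}$ on $\R^n$. So for every $\delta>0$, on a fixed neighbourhood of $0$,
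\begin{equation}
\label{eq:quartic}
|h(v)-Q(v)|\le\delta Q(v)+C_\delta|v|^6.
\end{equation}
Let $W(R):=\int_{|v|\le R}e^{-Q}$. For $K\ge1$ we have $W(R)\le W(KR)\le K^nW(R)$. If $a>\frac16$, then $|v|^6/t\to0$ uniformly on $\{|v|\le t^a\}$. Moreover
$$\int_{|v|\le t^a}e^{-(1\pm\delta)Q/t}=\Big(\frac t{1\pm\delta}\Big)^{n/4}W\big((1\pm\delta)^{1/4}t^{a-1/4}\big).$$
Using \eqref{eq:quartic} and letting $\delta\to0$, we obtain
\begin{equation}
\label{eq:W}
\Prob(\ell_t(V_t)\ge a)\sim\frac{t^{n/4}\,W(t^{a-1/4})}{Z_h(t)}\qquad\text{for every }a>\tfrac16.
\end{equation}
The case $a=\frac14$ gives $Z_h(t)\ge ct^{n/4}$, hence $\lambda\le n/4$. For $a>\frac14$ the right-hand side then tends to $0$. Together with \eqref{eq:energy}, this proves the claim on the support.

\medskip
\textbf{Step 2: the law on $(\frac16,\frac14]$.} Assume that this interval has positive mass. Choose $a\in(\frac16,\frac14)$, not an atom, with $\mu([a,\frac14])>0$. By \eqref{eq:W},
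\begin{equation}
\label{eq:Wasymp}
W(R)\sim CR^\gamma(\log R)^m\quad\text{as }R\to\infty,\qquad\gamma:=\frac{n/4-\lambda}{1/4-a}\ge0.
\end{equation}
We insert this in \eqref{eq:W} at another point $a'\in(\frac16,\frac14)$:
$$\Prob(\ell_t(V_t)\ge a')\sim C\,t^{\gamma(a'-a)}\big(\tfrac14-a'\big)^m,$$
where $C$ does not depend on $a'$. For $a'<a$ the left-hand side is bounded, so $\gamma=0$ and $\lambda=n/4$. The same formula now says that $\mu$ is a multiple of $\beta_m$ on $(\frac16,\frac14]$.

\medskip
\textbf{Step 3: there is no atom at $\frac16$.} Suppose there is one. By Proposition \ref{prop:limit}, for some $K>1$ and all small $t$, the shell $\{t^{1/6}/K\le|v|\le Kt^{1/6}\}$ has mass at least $ct^{n/4}L^m$ under $e^{-h/t}dv$. On this shell, \eqref{eq:quartic} gives $h/t\ge Q/(2t)-C$. Rescaling by $(2t)^{1/4}$ and putting $R:=(2t)^{-1/4}t^{1/6}/K$, we get
$$W(K^2R)-W(R)\ge c(\log R)^m\qquad\text{for all large }R.$$
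Summing over $R=K^{2j}$ gives $W(K^{2j})\ge cj^{m+1}$ for large $j$. This contradicts \eqref{eq:Wasymp} with $\gamma=0$.
\end{proof}

\noindent\textbf{Remark:} The simplest random exponent is given by $h(x,y)=x^2y^2+x^6+y^6$. Lemma \ref{lem:monomial} gives $W(R)\asymp\log R$ for large $R$, and $Z_h(t)\le Ct^{1/2}L$. By \eqref{eq:W} with $a=\frac15$, we have $m=1$ and $\mu((\frac16,\frac14])>0$. So the exponent of the norm is asymptotically uniform on $[\frac16,\frac14]$.

\section{Construction of potentials with prescribed angular singularities}
\label{sec:construction}

In this section $p\ge3$. We write the points of $\R^d$ as $x=(r,x')\in\R\times\R^{d-1}$ and use the angular variable $z=x'/r$. At distance about $|r|$ from the origin, a potential with null Hessian sees the temperature $t/r^4$ in the variable $z$. We therefore put
$$\eps:=\sqrt t/r^2.$$

\subsection{The polynomial}

\begin{algorithm}
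\label{algo}
The input consists of a finite non-empty set $\J\subset\mathbb Z$, integers $n_y\ge1$ and $n_r\ge0$, and polynomials $G_j(r,y)$ and $H_j(y)$ for $j\in\J$. Here $y\in\R^{n_y}$, and $G_j$ has degree at most $1$ in $r$. The output depends on parameters $\eta\in(0,1]^\J$ and $\tau\in(0,1]$.
\begin{enumerate}
\item Introduce a real variable $\sigma$. Let $\Lambda(\sigma):=\prod_{j\in\J}(\sigma-j)$, and let $\Lambda_j(\sigma)$ be the Lagrange polynomial equal to $1$ at $j$ and to $0$ on the rest of $\J$.
\item Fix an integer $\bar n\ge2$ that bounds the degrees in $(\sigma,y)$ of $\Lambda$, $\Lambda_jG_j$ and $\Lambda_jH_j$. Let $\M$ be the set of monomials in $(\sigma,y)$ of degree between $2$ and $\bar n$. For $M\in\M$, introduce a variable $z_M$ and fix a factorization $M=M'M''$ into non-constant monomials. If $M$ has degree $0$ or $1$, put $z_M:=M$. For a polynomial $g$ of degree at most $\bar n$ in $(\sigma,y)$, let $[g]$ be obtained by replacing each monomial $M$ by $z_M$.
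\item Choose integers $n_\zeta\ge0$ and $n_u\ge2$ with $n_y+n_u-\#\M-n_\zeta-3=n_r$. Introduce $\zeta\in\R^{n_\zeta}$ and $u\in\R^{n_u}$, and put
$$z:=(\sigma,y,(z_M)_{M\in\M},\zeta,u)\in\R^{d-1}.$$
Fix $R\ge1$ with $R^2>j^2+\sum_{M\in\M}M(j,0)^2$ for all $j\in\J$.
\item Define
$$F(r,z):=\sum_{M\in\M}(z_M-z_{M'}z_{M''})^2+[\Lambda]^2+|\zeta|^2+(|z|^2-R^2)^2+\sum_{j\in\J}\big([\Lambda_jG_j]^2+\eta_j^2[\Lambda_jH_j]^2\big)$$
and return
$$f(r,x'):=r^4F(r,x'/r)+\tau r^{2p}.$$
\end{enumerate}
\end{algorithm}

The variable $\sigma$ selects one of the models $(G_j,H_j)$, and the $z_M$ make the equations quadratic. The variables $\zeta$ and $u$ serve to adjust the power of $|r|$ in the volume element. We put
$$q:=\#\M+n_\zeta+2,\qquad\text{so that}\qquad d=2q+n_r+1,$$
and $P_j(r,y):=(G_j(r,y),\eta_jH_j(y))\in\R^2$. The \emph{cells}
$$\Omega_j:=\{(r,rz):\ 0<|r|\le1,\ |z|\le2R,\ j\text{ is a nearest point of }\J\text{ to }\sigma\}$$
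are disjoint up to null sets and do not depend on $\eta$ or $\tau$. On them $|x|\asymp|r|$.

\subsection{Integration of the auxiliary variables}

\begin{proposition}
\label{prop:integration}
The function $f$ is a sum of squares of polynomials. It has degree $2p$, is coercive, belongs to $\G_p(\R^d)$ and has a null Hessian at $0$. The following hold with constants independent of $\eta$ and $\tau$.
\begin{enumerate}
\item Outside the cells, either $f(x)\ge c|x|^4$, or $|x|\ge1$ and $f(x)\ge c\tau|x|^{2p}$. Hence this region has mass at most $(C+o(1))t^{d/4}$ under $e^{-f/t}dx$.
\item If $g(\sigma,y)$ has degree at most $\bar n$, then $|[g](z)-g(j,y)|\le C_g\sqrt{f(x)}/r^2$ on $\Omega_j$.
\item There are functions $\Psi_j$ such that, for every bounded Borel function $\psi$,
\begin{equation}
\label{eq:integration}
\int_{\Omega_j}\psi(r,y)e^{-f/t}dx=t^{q/2}\int_{-1}^1\int_{\R^{n_y}}\psi(r,y)\,|r|^{n_r}e^{-\tau r^{2p}/t}\,\Psi_j(r,y,\eps)\,dy\,dr.
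\end{equation}
They satisfy
\begin{align}
\label{eq:upper}
\Psi_j(r,y,\eps)&\le C\,e^{-c|P_j(r,y)|^2/\eps^2}\,\mathbf 1_{|y|\le C},\\
\label{eq:lower}
\Psi_j(r,y,\eps)&\ge c\,e^{-C|P_j(r,y)|^2/\eps^2}\qquad\text{if }|y|\le c\text{ and }\eps\le c.
\end{align}
If $(r,y,\eps)\to0$ and $P_j(r,y)/\eps\to v\in\R^2$, with $\eta$ fixed, then
\begin{equation}
\label{eq:Psi0}
\Psi_j(r,y,\eps)\to\Psi_j^0(v),\qquad\text{where}\quad ce^{-C|v|^2}\le\Psi_j^0(v)\le Ce^{-c|v|^2}.
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
Each expression squared in $F$ is either of degree at most $2$ in $z$ and independent of $r$, or affine in $z$ and affine in $r$. After substituting $z=x'/r$ and multiplying by $r^2$, it becomes a polynomial in $x$ with only quadratic and cubic terms. So $f$ is a sum of squares of degree $2p$ with null Hessian. Moreover
$$f(x)\ge(|x'|^2-R^2r^2)^2+\tau r^{2p}.$$
This is at least $c|x|^4$ if $|x'|\ge2R|r|$, and at least $c\tau|x|^{2p}$ otherwise. The opening statement and point 1 follow.

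Fix $j$. Put $\xi_M:=z_M-M(\sigma,y)$, which is zero when $M$ has degree at most $1$, and
$$\omega:=\big(\sigma-j,\ (\xi_M)_{M\in\M},\ \zeta,\ |z|^2-R^2\big)\in\R^q.$$
We express the terms of $F$ through $\omega$ and $P_j$. First,
\begin{equation}
\label{eq:gates}
z_M-z_{M'}z_{M''}=\xi_M-z_{M''}\xi_{M'}-M'\xi_{M''}.
\end{equation}
Next, $[g]-g$ is always linear in $\xi$. Finally, $\Lambda$ and $\Lambda_i-\mathbf 1_{i=j}$ are divisible by $\sigma-j$. Hence
$$F=\big|T(r,y,\omega)\,(\omega,P_j(r,y))\big|^2,$$
where $T$ is a matrix with $q+2$ columns, one row for each square, and entries polynomial in $(r,y,\omega,\eta)$.

The matrix $T$ is injective whenever $j$ is a nearest point of $\J$ to $\sigma$, for every $\eta\in[0,1]^\J$. Indeed, take a vector in its kernel. Its $\xi$-components vanish by \eqref{eq:gates} and induction on the degree. The row of $[\Lambda]$ then kills the first component, because $\Lambda(\sigma)/(\sigma-j)\ne0$. The rows of $\zeta$ and of $|z|^2-R^2$ kill the remaining components of $\omega$. The rows of $[\Lambda_jG_j]$ and $\eta_j[\Lambda_jH_j]$ kill the last two components. By compactness, the singular values of $T$ are bounded above and below on $\Omega_j$, uniformly in $\eta$. In particular $|\omega|\le C\sqrt F\le C\sqrt f/r^2$. Since $|[g]-g(j,y)|\le C_g|\omega|$ on $\Omega_j$, point 2 follows.

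The change of variables from $(z_M)$ to $(\xi_M)$ preserves the Lebesgue measure. We also use polar coordinates in $u$, and replace $|u|$ by the last component of $\omega$. The image by $z\mapsto(y,\omega)$ of the Lebesgue measure on the set of $z$ allowed in $\Omega_j$ then has a density $\chi(y,\omega)$, equal to a constant times $|u|^{n_u-2}$ on its support. It is bounded and has bounded support. By the choice of $R$, it is continuous and positive near $0$.

Now $dx=|r|^{d-1}dr\,dz$ and $f/t=F/\eps^2+\tau r^{2p}/t$. Replacing $\omega$ by $\eps\omega$ produces the factor $\eps^q=t^{q/2}|r|^{-2q}$. This gives \eqref{eq:integration} with
$$\Psi_j(r,y,\eps):=\int_{\R^q}\chi(y,\eps\omega)\exp\Big(-\big|T(r,y,\eps\omega)\,(\omega,P_j(r,y)/\eps)\big|^2\Big)d\omega.$$
The bounds on $T$ and $\chi$ give \eqref{eq:upper}. Restricting the integral to $|\omega|\le1$ gives \eqref{eq:lower}. Dominated convergence gives \eqref{eq:Psi0}, with $\Psi_j^0(v):=\chi(0)\int\exp(-|T(0)(\omega,v)|^2)d\omega$.
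\end{proof}

\subsection{Choice of the weights}

We will know the mass of each model only up to bounded factors. This is enough to reach prescribed proportions exactly.

\begin{lemma}
\label{lem:weights}
Let $\tau$ be a continuous function of $\eta$, and let $f_\eta$ be the output of Algorithm \ref{algo}. Assume that $Z_{f_\eta}(t)\sim C(\eta)t^\lambda L^m$ with $\lambda$ and $m$ independent of $\eta$. Assume also that, for some sets $E_{j,t}$ independent of $\eta$ and some $\gamma_j>0$, the limits
$$\mathsf M_j(\eta):=\lim_{t\to0}t^{-\lambda}L^{-m}\int_{E_{j,t}}e^{-f_\eta/t},\qquad j\in\J,$$
exist and satisfy $\mathsf M_j(\eta)\asymp\eta_j^{-\gamma_j}$ uniformly in $\eta$. Then for all positive $(\kappa_j)_{j\in\J}$ there is $\eta$ such that $(\mathsf M_j(\eta))_j$ is proportional to $(\kappa_j)_j$.
\end{lemma}

\begin{proof}
The polynomial $f_\eta$ is a combination of fixed squares whose coefficients are positive and continuous in $\eta$. So $|f_{\eta'}-f_\eta|\le\delta f_\eta$ with $\delta\to0$ as $\eta'\to\eta$, and $\mathsf M_j$ is continuous by Lemma \ref{lem:comparison}.

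Put $x_j:=\gamma_j\log(1/\eta_j)$. Then $\log\mathsf M_j=x_j+b_j(x)$, where $b_j$ is continuous on $[0,\infty)^\J$ and $|b_j|\le B$ for some $B$. Choose $K$ with $K+\log\kappa_j\ge B$ for all $j$. The map $x\mapsto(K+\log\kappa_j-b_j(x))_j$ sends the cube with centre $(K+\log\kappa_j)_j$ and half-side $B$ into itself. By Brouwer's theorem it has a fixed point, at which $\mathsf M_j=e^K\kappa_j$.
\end{proof}

\section{Proofs of Theorem \ref{thm:coordinates} and Theorem \ref{thm:norm} using Algorithm \ref{algo}}
\label{sec:proofs}

\subsection{Exponents of the coordinates}
\label{sec:proof_coordinates}

\begin{proof}[Proof of Theorem \ref{thm:coordinates}]
Propositions \ref{prop:limit} and \ref{prop:range} show that 1 implies 2. Conversely, if $p=2$ it suffices to add up terms $x_i^4$ and $x_i^2$. Let $p\ge3$ and $\delta_p:=\frac12-\frac1p>0$, so that $I_\iota=[\frac\iota{2p},\frac\iota{2p}+\delta_p]$ for $\iota=1,2$.

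By \eqref{eq:elevation} we can write $\mu=\sum_{j=1}^J\kappa_jS(a_0^j,\ldots,a_m^j)$ with $\kappa_j>0$. The knots are rational and lie in the support of $\mu$. So there are integers $b\ge1$ and $c^j_{l,i}\in\{0,\ldots,b\}$ such that the $i$-th coordinate of $a^j_l$ is
$$a^j_{l,i}=\frac{\iota_i}{2p}+\delta_p\frac{c^j_{l,i}}b.$$
We run Algorithm \ref{algo} with
$$\J=\{1,\ldots,J\},\quad y=(y_0,\ldots,y_m)\in\R^{m+1},\quad G_j=0,\quad H_j=(y_0\cdots y_m)^b,\quad n_r=2,\quad\tau=1.$$
We take $\bar n$ large enough to bound also the degrees of the non-zero polynomials
$$g_i(\sigma,y):=\sum_{j\in\J}\Lambda_j(\sigma)\prod_{l=0}^my_l^{c^j_{l,i}},\qquad1\le i\le k.$$

\textbf{Step 1: the exponents of $r$ and $y$.} Let $\lambda:=\frac q2+\frac3{2p}+\frac{\delta_p}b$. We claim that, for $\psi$ bounded and continuous,
\begin{equation}
\label{eq:ry}
t^{-\lambda}L^{-m}\int_{\Omega_j}\psi\big(\ell_t(r),(\ell_t(y_l))_l\big)e^{-f/t}dx\longrightarrow\mathsf M_j(\eta)\,\mathbb E\Big[\psi\Big(\frac1{2p},\frac{\delta_p}bD\Big)\Big],
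\end{equation}
where $\mathsf M_j(\eta)\asymp\eta_j^{-1/b}$ uniformly in $\eta$.

In \eqref{eq:integration} put $r=t^{1/(2p)}\hat r$, so that $\eps=t^{\delta_p}/\hat r^2$. Fix $\hat r\ne0$. In each orthant of the variable $y$, apply Lemma \ref{lem:monomial} at temperature $\eps^2$ with $N_l=2b$ and $\nu_l=1$. Its domination assumption is \eqref{eq:upper}. Along the points of that lemma, $\ell_t(y_l)\to\delta_ps_l/b$ and $P_j/\eps\to(0,\pm\eta_j\sqrt w)$, the sign depending on the orthant. So the integral over the orthant, divided by $\eps^{1/b}L^m$, tends to
$$C\,\mathbb E\Big[\psi\Big(\frac1{2p},\frac{\delta_p}bD\Big)\Big]\int_0^\infty\Psi_j^0(0,\pm\eta_j\sqrt w)\,w^{\frac1{2b}-1}dw,$$
where $C$ depends only on $p$, $b$ and $m$. By \eqref{eq:Psi0} the last integral is $\asymp\eta_j^{-1/b}$.

By \eqref{eq:upper} and \eqref{eq:monomial_bound}, the integral in $y$ is at most $C_\eta\eps^{1/b}L^m$ for all $\eps\ge\sqrt t$, that is, for all $|r|\le1$. We have $\eps^{1/b}=t^{\delta_p/b}|\hat r|^{-2/b}$, and $|\hat r|^{2-2/b}e^{-\hat r^{2p}}$ is integrable. Dominated convergence in $\hat r$ gives \eqref{eq:ry}.

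The region outside the cells is negligible, because $\frac d4-\lambda=\frac32\delta_p-\frac{\delta_p}b>0$. By Lemma \ref{lem:weights} we can fix $\eta$ such that $\Prob(X_t\in\Omega_j)\to\kappa_j$ for every $j$.

\medskip
\textbf{Step 2: the $k$ observed coordinates.} Put $\varphi_i(r,x'):=r^{\iota_i}[g_i](x'/r)$. This is a non-zero linear form if $\iota_i=1$, and a quadratic form if $\iota_i=2$. Define
$$\tilde f(v,x):=\sum_{i=1}^k(v_i-\varphi_i(x))^2+f(x),\qquad(v,x)\in\R^k\times\R^d.$$
It is a sum of squares of degree $2p$. It belongs to $\G_p(\R^{k+d})$, since $|v|\le|v-\varphi(x)|+C|x|$ near $0$. Under its Gibbs measure, $x$ has the law of $X_t$, and $v-\varphi(x)$ is Gaussian with covariance $\frac t2\mathrm{Id}$.

We use \eqref{eq:energy}, point 2 of Proposition \ref{prop:integration}, and the inequality $\sqrt t=r^2\eps\le|r|^{\iota_i}\eps$. Given $x\in\Omega_j$, they show that w.h.p.
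$$v_i=r^{\iota_i}\prod_ly_l^{c^j_{l,i}}+O\big(|r|^{\iota_i}\eps\sqrt L\big).$$
By \eqref{eq:ry}, the exponents of the main terms converge jointly to $S(a_0^j,\ldots,a_m^j)$, and the exponent of $|r|^{\iota_i}\eps\sqrt L$ converges to $\frac{\iota_i}{2p}+\delta_p=\max I_{\iota_i}$. Therefore the vector $\big(\min(\ell_t(v_i),\max I_{\iota_i})\big)_{i\le k}$ converges in law to $\mu$.

It remains to remove the truncation. The kernel of $\nabla^2\tilde f(0)$ is the graph of the differential of $\varphi$ at $0$. The form $v_i$ vanishes on it if and only if $\iota_i=2$. By Proposition \ref{prop:range}, the limit law of $\ell_t(v_i)$ is supported in $I_{\iota_i}$, so the truncation does not change the limit.
\end{proof}

\subsection{Exponent of the norm}

\begin{proof}[Proof of Theorem \ref{thm:norm}, necessity]
We use the notations of Section \ref{sec:reduction}. If $n=0$, then $\mu=\delta_{1/2}$. Let $n\ge1$. We have $|\Phi(u,v)|\asymp|u|+|v|$ near $0$, and Proposition \ref{prop:rigidity} shows that $|U_t|\le|V_t|$ w.h.p. So $\mu$ is the limit law of $\ell_t(V_t)$.

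Write $Z_h(t)\sim Ct^\lambda L^m$. By Proposition \ref{prop:limit}, $\mu$ is a mixture of simplex splines with $m+1$ rational knots. By Proposition \ref{prop:rigidity}, it is supported in $[\frac1{2p},\frac14]$. If it does not charge $(\frac16,\frac14]$, we are in case 2. Otherwise its restriction to $[\frac16,\frac14]$ is $\kappa_0\beta_m$ with $\kappa_0>0$.

It remains to restrict each term $S(a_0,\ldots,a_m)$ to $[\frac1{2p},\frac16)$. The restriction is zero unless $\min_ia_i<\frac16$. In that case $\{s\in\Delta_m:\ \sum_is_ia_i\le\frac16\}$ is a polytope of dimension $m$ with rational vertices, and equality holds only on a null subset. We triangulate it without adding vertices. This writes the restriction as a positive combination of simplex splines with $m+1$ rational knots in $[\frac1{2p},\frac16]$, not all equal to $\frac16$. We are in case 3.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:norm}, sufficiency]
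In case 1 take $f(x)=|x|^2$. We treat the other two cases together, by putting
$$(\theta,\mu_0):=(0,\delta_{1/6})\ \text{ in case 2},\qquad(\theta,\mu_0):=(1,\beta_m)\ \text{ in case 3}.$$
Using \eqref{eq:elevation} in case 2, we have in both cases
$$\mu=\kappa_0\mu_0+\sum_{j=1}^J\kappa_jS(a^j),\qquad a^j\in\big(\Q\cap[\tfrac1{2p},\tfrac16]\big)^{m+1},\qquad\min_ia_i^j<\tfrac16.$$
Let $\J:=\{j:\ \kappa_j>0\}$. It contains $0$ when $\theta=1$.

For $j\ge1$ and an integer $n$, define vectors $A^j,B^j\in(0,\infty)^{m+1}$ by
\begin{equation}
\label{eq:AB}
\frac{A_i^j}{4A_i^j+2B_i^j}=a_i^j,\qquad B_i^j+\theta A_i^j=n.
\end{equation}
The first equation says that $B_i^j/A_i^j=1/(2a_i^j)-2$. This ratio is at least $1$, with equality if and only if $a_i^j=\frac16$. We choose $n$ so that $n/2$ and all the $A_i^j$, $B_i^j$ are even integers.

Let $y=(y_0,\ldots,y_m)\in(\R^n)^{m+1}$ and $\rho_i:=|y_i|$. We run Algorithm \ref{algo} with $n_r=4-\theta$, $\tau=\min_j\eta_j^2$, and the polynomials
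$$G_j=r-\rho^{A^j},\quad H_j=\rho^{B^j}\quad(j\ge1),\qquad\quad G_0=r,\quad H_0=\begin{cases}(\rho_0\rho_1\cdots\rho_m)^n&\text{if }\theta=0,\\(\rho_1\cdots\rho_m)^{n/2}&\text{if }\theta=1.\end{cases}$$
We study the measure
$$\mathfrak m_t(dx):=t^{-q/2-1}L^{-m}e^{-f(x)/t}dx.$$
Below, the constants $c$ and $C$ do not depend on $\eta$, although the meaning of ``small $t$'' may. In Steps 1 and 2 we fix $j\ge1$ and drop the superscript $j$.

\medskip
\textbf{Step 1: the main part of $\Omega_j$.} Let
$$O_j:=\{x\in\Omega_j:\ r>t^{1/6},\ |r-\rho^A|\le r/2\}.$$
We claim that the image by $\ell_t$ of $\mathfrak m_t$ restricted to $O_j$ converges weakly to $\mathsf M_j(\eta)S(a)$, where $\mathsf M_j(\eta)\asymp\eta_j^{-1}$. Since $|x|\asymp r$ on $O_j$, we may use $\ell_t(r)$ in place of $\ell_t(x)$.

Let $\psi$ be bounded and continuous. We use \eqref{eq:integration} and polar coordinates $y_i=\rho_i\upsilon_i$. With $\nu_i:=n+(2-\theta)A_i=2A_i+B_i$, we get
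$$\int_{O_j}\psi(\ell_t(r))\,d\mathfrak m_t=t^{-1/2}L^{-m}\int K_t(\rho)\rho^{\nu-1}d\rho,$$
$$K_t(\rho):=\frac1{\sqrt t\,\rho^{(2-\theta)A}}\iint\psi(\ell_t(r))\,r^{4-\theta}e^{-\tau r^{2p}/t}\,\Psi_j(r,y,\eps)\,dr\,d\upsilon,$$
where $r$ runs over $\{t^{1/6}<r\le1,\ |r-\rho^A|\le r/2\}$. On this set $r\asymp\rho^A$ and $\eps\asymp\eps':=\sqrt t\rho^{-2A}$. Substituting $r=\rho^A+\eps'v$ gives
$$K_t(\rho)=\iint\psi(\ell_t(r))\Big(\frac r{\rho^A}\Big)^{4-\theta}e^{-\tau r^{2p}/t}\,\Psi_j(r,y,\eps)\,dv\,d\upsilon.$$
We have $P_j/\eps'=(v,\eta_j\rho^\nu/\sqrt t)$. By \eqref{eq:upper}, the integrand is at most $C\|\psi\|_\infty\exp(-cv^2-c\eta_j^2\rho^{2\nu}/t)$ in absolute value, and it vanishes unless $\rho$ is bounded. So Lemma \ref{lem:monomial} applies with $N=2\nu$, $\lambda=\frac12$ and no variable $y'$.

Along the points of that lemma, $\rho\to0$ and $\rho^{2\nu}=tw$. By \eqref{eq:AB}, $\ell_t(\rho^A)\to\sum_is_ia_i$, which is less than $\frac16$ because all the $s_i$ are positive. Hence $t^{1/6}$ and $\eps'$ are both $o(\rho^A)$, and the range of $v$ exhausts $\R$. For fixed $v$,
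$$r/\rho^A\to1,\qquad\eps\to0,\qquad P_j/\eps\to(v,\eta_j\sqrt w).$$
If all the $a_i$ equal $\frac1{2p}$, then $2pA=2\nu$ and $r^{2p}/t\to w$; we then put $\tau':=\tau$. Otherwise $\sum_is_ia_i>\frac1{2p}$ and $r^{2p}/t\to0$; we then put $\tau':=0$. The claimed convergence follows, with
$$\mathsf M_j(\eta)=C\int_0^\infty\!\!\int_\R\Psi_j^0(v,\eta_j\sqrt w)\,e^{-\tau'w}w^{-1/2}\,dv\,dw.$$
Since $0\le\tau'\le\eta_j^2$, \eqref{eq:Psi0} gives $\mathsf M_j(\eta)\asymp\eta_j^{-1}$.

\medskip
\textbf{Step 2: the rest of $\Omega_j$.} On $\Omega_j\setminus O_j$ there are two possibilities. Either $|r-\rho^A|>|r|/2$, and then $|r|+\rho^A\le5|r-\rho^A|$. Or $0<r\le t^{1/6}$ and $\rho^A\le3r/2$, and then $r/\eps$ and $\rho^A/\eps$ are bounded. In both cases \eqref{eq:upper} gives
\begin{equation}
\label{eq:rest}
\Psi_j\le Ce^{-cr^6/t}e^{-c\rho^{2A}/\eps^2}\mathbf 1_{|y|\le C}.
\end{equation}
Let $V(\eps):=\int_{|y|\le C}e^{-c\rho^{2A}/\eps^2}dy$, a bounded function. The ratios $n/A_i=\theta+B_i/A_i$ are at least $1+\theta$, with equality for at most $m$ indices. By \eqref{eq:monomial_bound}, for $\sqrt t\le\eps\le1$,
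$$V(\eps)\le C\eps^{1+\theta}L^{m-1}\quad\text{if }m\ge1,\qquad\quad V(\eps)\le C\eps^{1+\theta+\gamma}\quad\text{if }m=0,$$
for some $\gamma\in(0,1)$. We split the integral in $r$ at $t^{1/4}$, where $\eps=1$:
$$\int_0^1r^{4-\theta}e^{-cr^6/t}V(\eps)dr\le Ct^{\frac{5-\theta}4}+\begin{cases}
Ct^{\frac{1+\theta}2}L^{m-1}\displaystyle\int_{t^{1/4}}^1r^{2-3\theta}e^{-cr^6/t}dr&\text{if }m\ge1,\\[2ex]
Ct^{\frac{1+\theta+\gamma}2}\displaystyle\int_{t^{1/4}}^1r^{2-3\theta-2\gamma}e^{-cr^6/t}dr&\text{if }m=0.\end{cases}$$
For $\theta=0$ this is $O(tL^{m-1})$ if $m\ge1$, and $O(t^{1+\gamma/6})$ if $m=0$. For $\theta=1$ it is at most $CtL^m$. Therefore
$$\limsup\mathfrak m_t(\Omega_j\setminus O_j)\le C\theta.$$
The same bound holds for the region outside the cells, by Proposition \ref{prop:integration} and the identity
\begin{equation}
\label{eq:d4}
\frac d4=\frac q2+\frac{5-\theta}4.
\end{equation}

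\medskip
\textbf{Step 3: the cell $\Omega_0$.} Suppose that $0\in\J$. We show that, for small $t$,
\begin{equation}
\label{eq:cell0}
\mathfrak m_t(\Omega_0)\asymp\eta_0^{-1-\theta}.
\end{equation}
Put $\eps_0:=\eps/\eta_0\ge\sqrt t$. Then $|P_0|^2/\eps^2=r^6/t+H_0^2/\eps_0^2$. In view of \eqref{eq:upper} and \eqref{eq:lower}, we need the integral $V_0(\eps_0)$ of $e^{-cH_0^2/\eps_0^2}$ over a ball centred at $0$. It is bounded, and the estimates below hold for every $c$ and every radius. For the lower bounds we only use $0<r\le t^{1/6}$, where $r^6/t$ and $\tau r^{2p}/t$ are at most $1$.

$\triangleright$ If $\theta=0$, then \eqref{eq:monomial_bound} gives $V_0(\eps_0)\asymp\eps_0(1+|\log\eps_0|)^m$ for $\eps_0\le1$. The double integral in \eqref{eq:integration} is at most
$$C\eta_0^{-1}\sqrt t\,L^m\int_0^1r^2e^{-cr^6/t}dr\le C\eta_0^{-1}tL^m.$$
On the range $t^{1/5}\le r\le t^{1/6}$ we have $\eps\le t^{1/10}$, and this range gives a matching lower bound.

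$\triangleright$ If $\theta=1$ and $m\ge1$, then $V_0(\eps_0)\asymp\eps_0^2(1+|\log\eps_0|)^{m-1}$ for $\eps_0\le1$. The double integral is at most
$$Ct+C\eta_0^{-2}tL^{m-1}\int_{t^{1/4}}^1\frac{dr}r\le C\eta_0^{-2}tL^m.$$
The range $t^{1/5}\le r\le t^{2/11}$ gives a matching lower bound.

$\triangleright$ If $\theta=1$ and $m=0$, then $H_0=1$. The double integral is at most $C\int_0^\infty r^3e^{-c\eta_0^2r^4/t}dr=C\eta_0^{-2}t$. The range $Ct^{1/4}\le r\le t^{2/11}$, on which \eqref{eq:lower} applies, gives a matching lower bound.

This proves \eqref{eq:cell0}. When $\theta=1$, it also shows that a mass bounded away from $0$ has exponent at least $\frac2{11}-o(1)$. Note that $\frac2{11}>\frac16$.

\medskip
\textbf{Step 4: conclusion.} Let $E$ be the complement of $\bigcup_{j\ge1}O_j$. By Steps 2 and 3, $\mathfrak m_t(E)\asymp\eta_0^{-1-\theta}$ for small $t$ if $0\in\J$, and $\mathfrak m_t(E)\to0$ otherwise. For every $a<\frac16$ we have $\mathfrak m_t(E\cap\{|x|\ge t^a\})\to0$. Inside the cells this is due to the factor $e^{-cr^6/t}$ in \eqref{eq:rest} and in Step 3. Outside them it follows from point 1 of Proposition \ref{prop:integration}.

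The total mass of $\mathfrak m_t$ stays bounded above and below. So the exponents in Proposition \ref{prop:limit} are $\lambda=\frac q2+1$ and our integer $m$, and the image of $\mathfrak m_t$ by $\ell_t$ converges weakly. By Step 1 and the previous paragraph, its limit is
$$\mu'+\sum_{j\ge1}\mathsf M_j(\eta)S(a^j),$$
where $\mu'$ is carried by $[\frac16,\infty)$ and has mass $\mathsf M_0(\eta):=\lim\mathfrak m_t(E)$. The laws $S(a^j)$ do not charge $[\frac16,\infty)$, so Proposition \ref{prop:rigidity} identifies $\mu'$:
\begin{itemize}
\item If $\theta=0$, then $\lambda<d/4$ by \eqref{eq:d4}. There is no mass above $\frac16$, and $\mu'=\mathsf M_0\delta_{1/6}$.
\item If $\theta=1$, there is mass above $\frac16$ by Step 3, and $\mu'=\mathsf M_0\beta_m$.
\end{itemize}
In both cases $\mu'=\mathsf M_0\mu_0$. We apply Lemma \ref{lem:weights} to the sets $E$ and $O_j$, with $\gamma_0=1+\theta$ and $\gamma_j=1$ for $j\ge1$. It provides $\eta$ for which $(\mathsf M_j)_{j\in\J}$ is proportional to $(\kappa_j)_{j\in\J}$. For this $\eta$, the limit law of $\ell_t(X_t)$ is $\mu$.
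\end{proof}

\subsection{An integrable limit that gives the wrong rate}

\begin{proof}[Proof of Corollary \ref{cor:integrable}]
Take the polynomial just constructed, for $p=4$, $m=0$ and $\mu=\kappa\beta_0+(1-\kappa)\delta_{1/8}$. Its Hessian at $0$ is null, and $Z_f(t)\sim Ct^{d/4}$ by \eqref{eq:d4}. Let $Q$ be its quartic part. By \eqref{eq:W} with $a=\frac15$, the function $W$ is bounded, that is, $e^{-Q}\in L^1(\R^d)$.

When the Hessian is null, the algorithm of \cite{Bra22} assigns the exponent $\frac14$ to the orthogonal complement of the space of vectors $v$ with $\partial_vQ\equiv0$. This space is $\{0\}$, because $e^{-Q}$ is integrable. So the algorithm returns $\alpha_i=\frac14$ for all $i$, and $g=Q$ up to an orthogonal change of basis.
\end{proof}

\noindent\textbf{Remark:} By Theorem \ref{thm:bras}, this $g$ is not coercive. So coercivity of $g$ is strictly stronger than integrability of $e^{-g}$, although a remark after Algorithm 1 in the arXiv version of \cite{Bra22} presents them as equivalent. Theorem \ref{thm:bras} itself is not affected.

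\section{Potentials of degree four}
\label{sec:quartic}

\begin{proof}[Proof of Corollary \ref{cor:quartic}]
The potentials used for $p=2$ and for $\delta_{1/2}$ already have degree at most $4$. Let $f=\sum_lh_l^2$ be an output of Algorithm \ref{algo}. The monomials of the $h_l$ have degrees between $2$ and $p$.

For each monomial $M$ in $x$ of degree between $2$ and $p$, fix a factorization $M=M'M''$ with $M'$ of degree $1$. Introduce a new variable $x_M$ for each $M$ of degree between $2$ and $p-1$, and put $x_M:=M$ in degree $1$. Let $\hat h_l$ be the quadratic form obtained from $h_l$ by replacing each $M$ by $x_{M'}x_{M''}$. The polynomial
$$\hat f:=\sum_{2\le\deg M\le p-1}(x_M-x_{M'}x_{M''})^2+\sum_l\hat h_l^2$$
has degree $4$ and vanishes only at $0$.

Let us bound the sublevel set $\{\hat f\le K^2\}$ for $K\ge1$. There $x_{r^i}=rx_{r^{i-1}}+O(K)$, so $rx_{r^{p-1}}=r^p+O(K(1+|r|^{p-2}))$. One of the $\hat h_l$ is $\sqrt\tau\,rx_{r^{p-1}}$, whence $|r|\le C\sqrt K$. Another is $|x'|^2-R^2r^2$, whence $|x'|\le C\sqrt K$. By induction on the degree, all the $x_M$ are bounded by a power of $CK$. So $\hat f$ is coercive and $e^{-\hat f}$ is integrable.

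Put $\xi_M:=x_M-M(x)$. This change of variables preserves the Lebesgue measure. Near $0$ we have $x_{M'}x_{M''}=M(x)+o(|\xi|)$, and therefore
$$\hat f=(1+o(1))\big(f(x)+|\xi|^2\big).$$
By Lemma \ref{lem:comparison}, under the Gibbs measure of $\hat f$ the pair $(x,\xi)$ is close in total variation to $X_t$ together with an independent Gaussian vector of covariance $\frac t2\mathrm{Id}$. Hence the new variables are $O(|x|^2+\sqrt{tL})$ w.h.p. By Proposition \ref{prop:rigidity}, this is negligible compared with $|x|$. So the exponent of the norm has the same limit for $\hat f$ as for $f$, which settles the laws of Theorem \ref{thm:norm}. For those of Theorem \ref{thm:coordinates}, we add to $\hat f$ the terms $(v_i-\varphi_i(x))^2$ of Section \ref{sec:proof_coordinates}, which have degree at most $4$.

Each of these polynomials is its own Taylor polynomial of degree $4$ and is positive away from $0$. So its minimum is strict polynomial of order at most $4$.
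\end{proof}

\appendix

\section{Monomial integrals}

The following is the classical computation of a monomial Laplace integral (see \cite{Wat09,BJ17}), written so that the integrand may depend on $t$.

\begin{lemma}
\label{lem:monomial}
Let $0\le m\le n$ and $R,\lambda>0$. For $0\le i\le n$ let $N_i\ge0$ and $\nu_i>0$, with $\nu_i=\lambda N_i$ for $i\le m$ and $\nu_i>\lambda N_i$ for $i>m$. A prime denotes the components of index greater than $m$.

For $s\in\Delta_m$ with positive entries, $w>0$ and $y'\in(0,R]^{n-m}$, let $y_t(s,w,y')$ be the point $y=(y_0,\ldots,y_m,y')$ such that
$$y_i=t^{s_i/N_i}\quad(1\le i\le m),\qquad y^N=tw.$$
Along these points, $\ell_t(y_i)\to s_i/N_i$ and $y_i\to0$ for $0\le i\le m$.

Let $K_t$ be Borel functions on $(0,R]^{n+1}$ such that $|K_t(y)|\le Ce^{-cy^N/t}$ and $K_t(y_t(s,w,y'))\to K(s,w,y')$ almost everywhere. Then
$$t^{-\lambda}L^{-m}\int K_t(y)\,y^{\nu-1}dy\longrightarrow\frac1{N_0\cdots N_m}\int K(s,w,y')\,w^{\lambda-1}(y')^{\nu'-\lambda N'-1}\,ds\,dw\,dy',$$
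where $ds=ds_1\cdots ds_m$ on $\Delta_m$, and $ds$ is the unit mass if $m=0$. In particular, for every $c>0$ and uniformly in $T\in(0,1]$,
\begin{equation}
\label{eq:monomial_bound}
\int_{(0,R]^{n+1}}e^{-cy^N/T}y^{\nu-1}dy\asymp T^\lambda(1+|\log T|)^m.
\end{equation}
\end{lemma}

\begin{proof}
The statement on $y_0$ follows from $y_0^{N_0}=t^{s_0}w/(y')^{N'}$. For fixed $y'$, we pass from $(y_0,\ldots,y_m)$ to $(w,s_1,\ldots,s_m)$, now allowing all real $s_i$. Then
$$y^{\nu-1}dy=(y^N)^\lambda(y')^{\nu'-\lambda N'-1}dy'\prod_{i=0}^m\frac{dy_i}{y_i}=\frac{t^\lambda L^m}{N_0\cdots N_m}\,w^{\lambda-1}(y')^{\nu'-\lambda N'-1}\,ds\,dw\,dy'.$$
The conditions $y_i\le R$ for $i\le m$ become
$$s_i\ge-\frac{N_i\log R}L\quad(1\le i\le m),\qquad1-\sum_{i=1}^ms_i\ge\frac{\log w-\log(y')^{N'}-N_0\log R}L.$$
For fixed $(w,y')$ they define a simplex whose symmetric difference with $\Delta_m$ has measure tending to $0$. Its measure is at most $C(1+|\log w|+|\log(y')^{N'}|)^m$. This bound is integrable against $e^{-cw}w^{\lambda-1}(y')^{\nu'-\lambda N'-1}dw\,dy'$. We conclude by dominated convergence, first in $s$ and then in $(w,y')$.

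For $K_t=e^{-cy^N/t}$ the limit is positive and finite. This gives \eqref{eq:monomial_bound} for small $T$, and both sides are continuous and positive on $(0,1]$.
\end{proof}

\end{document}
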